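\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\hu}{\widehat{\boldsymbol{u}}}
\newcommand{\be}{\boldsymbol{e}}
\allowdisplaybreaks

\title{The Optimal Rate for Private Nonconvex Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that learn over a network can protect their data by randomizing the messages they exchange. Vlaski and Sayed showed that noise which cancels at the network centroid improves the convergence guarantee for nonconvex losses. Their privacy loss, however, grows quadratically with time, and their error bound does not improve with the size of the network. We determine the best accuracy possible when all messages are observed and the entire data of each agent is protected. For $K$ agents, dimension $M$ and privacy level $\epsilon$, the optimal squared gradient norm is of order $\big(M/(K\min\{\epsilon,\epsilon^2\})\big)^{2/3}$, provided that $K$ is large enough and $M\gtrsim\epsilon+\log K$. A diffusion recursion attains this rate on every connected graph, with pure differential privacy and without logarithmic factors. The main result is the matching lower bound, whose exponent $2/3$ replaces the previously known exponent $1$. It allows unrestricted interaction and computation, and it applies even to the centroid of estimates that are never released.
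\end{abstract}

\section{Introduction and Related Works}
Let $K$ agents be linked by a graph, and let agent $k$ observe samples of a random variable $\x_k$. Together they seek a stationary point $w\in\R^M$ of
\begin{equation}
J(w)\triangleq\frac1K\sum_{k=1}^KJ_k(w),\qquad J_k(w)\triangleq\E\,Q(w;\x_k).
\end{equation}
The loss $Q$ may be nonconvex. Its gradient is $\delta$-Lipschitz and has norm at most $G$, and $J(0)-\inf J\le\Delta$. Given symmetric combination weights $a_{\ell k}$ over neighborhoods $\mathcal N_k$, the graph-homomorphic scheme of Vlaski and Sayed~\cite{VS} can be written as
\begin{align}
\boldsymbol\phi_{k,n}&=\w_{k,n-1}-\mu\nabla Q(\w_{k,n-1};\x_{k,n}),\qquad
\boldsymbol\psi_{k,n}=\boldsymbol\phi_{k,n}+\boldsymbol v_{k,n},\label{eq:vs1}\\
\w_{k,n}&=\boldsymbol\phi_{k,n}+\sum_{\ell\in\mathcal N_k}a_{\ell k}(\boldsymbol\psi_{\ell,n}-\boldsymbol\psi_{k,n}).\label{eq:vs2}
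\end{align}
Only $\boldsymbol\psi_{k,n}$ is transmitted. The Laplace noise $\boldsymbol v_{k,n}$, of scale $b_v$, cancels from the centroid $\w_{c,n}\triangleq\frac1K\sum_k\w_{k,n}$. After $i$ iterations, the privacy and performance guarantees stated in~\cite{VS} are
\begin{equation}\label{eq:old}
\epsilon=\frac{\mu G(i^2+i)}{b_v},\qquad
\frac1i\sum_{n=0}^{i-1}\E\|\nabla J(\w_{c,n})\|^2\le O\Big(\frac1{\mu i}\Big)+O(b_v^2)+O(\mu G^2).
\end{equation}
For a prescribed $\epsilon$, no choice of $\mu$ and $i$ brings this bound below order $\epsilon^{-2/7}$, however many agents take part.

We ask how far~\eqref{eq:old} can be improved, by any perturbation scheme and any algorithm. The answer is expressed through
\begin{equation}
\epsilon_*\triangleq\min\{\epsilon,\epsilon^2\},\qquad \rho\triangleq\frac{M}{K\epsilon_*}.
\end{equation}
For every $\epsilon>0$, every connected graph and every sufficiently long horizon $i$, we construct an $\epsilon$-private diffusion recursion with (Corollary~\ref{cor:upper})
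\begin{equation}\label{eq:new}
\frac1i\sum_{n=0}^{i-1}\E\|\nabla J(\w_{c,n})\|^2\le O\big((G\delta\Delta\rho)^{2/3}+G^2\rho\big).
\end{equation}
Our main result, Theorem~\ref{th:lower}, shows that in the regime~\eqref{eq:regime} no private protocol improves on the rate $\rho^{2/3}$. When $\delta\Delta\le G^2$, the two bounds agree in all parameters up to an absolute constant.

\subsection{Related Works}
The closest work is that of Lowy, Ghafelebashi and Razaviyayn~\cite{LGR} on learning with an untrusted server. With one record per agent, their variance-reduced method attains squared gradient norm $O((\rho\log(1/\delta_0))^{2/3})$ under $(\epsilon,\delta_0)$-privacy, for $\epsilon\le1$. Their lower bound is of order $\rho$ up to logarithms, which is the rate of mean estimation. The exponent $2/3$ was therefore known to be achievable. We prove that it is necessary, and we attain it with $\delta_0=0$, no logarithm and no server. The analogous problem with a trusted curator is studied in~\cite{Arora,DIFF2,LUW}. Our lower bound does not apply to that model.

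Among decentralized methods, the guarantee of~\cite{Zhu} has order $\rho^{1/2}$ up to logarithms when specialized in the same way. The recent method~\cite{PRDO} combines gradient differences with exact diffusion under approximate, record-level privacy. Our recursion uses the momentum estimator of~\cite{STORM}, which was decentralized in~\cite{Xin}, and a variant of the randomizer of~\cite{DJW}. The idea of scaling the noise to the length of the last step is taken from~\cite{Arora,LGR,DIFF2}.

Better accuracy is possible when agents share secrets~\cite{Rizk,Decor}, when the adversary sees only part of the traffic~\cite{Muffliato}, or when a single sample of a long stream is protected~\cite{ChenWang}. These are different privacy models from the one considered here.

Our lower bound draws on several earlier ideas. Chains of hidden directions give the oracle lower bounds of~\cite{Carmon,Arjevani}, and the exponent $2/3$ appears in~\cite{Arjevani}. Those bounds do not constrain an agent that knows its whole loss function. Embedding a path in a smooth function goes back to~\cite{Vavasis}. Pointer chasing was used in~\cite{JMNR,JMR} to separate sequentially from fully interactive local privacy. The separation is exponential, so a lower bound covering~\eqref{eq:vs1}--\eqref{eq:vs2}, where every agent speaks repeatedly, must handle full interaction. Such bounds are known for estimation problems~\cite{DR}. We also use the fact that a single biased coordinate among many is hard to locate under local privacy~\cite{Ullman,DR}.

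\section{Diffusion with Privatized Gradient Increments}
Instead of perturbing its estimate at every iteration, each agent will occasionally release a randomized version of the change in its gradient. The following mechanism is used for each release.

\begin{lemma}[\textbf{Unbiased randomizer}]\label{lem:rand}
Let $R>0$, $\|u\|\le R$ and $0<\alpha\le1$. Draw $\boldsymbol\zeta\sim\mathcal N(0,I_M)$, and then a sign $\boldsymbol\sigma\in\{\pm1\}$ with conditional mean $\frac{\alpha\|u\|}{3R}\operatorname{sign}\langle\boldsymbol\zeta,u\rangle$. The vector
\begin{equation}
\mathcal R(u,R,\alpha)\triangleq\frac{3R}{\alpha}\sqrt{\frac\pi2}\,\boldsymbol\sigma\boldsymbol\zeta
\end{equation}
has mean $u$ and second moment at most $15MR^2/\alpha^2$. Changing $u$ changes its density by a factor of at most $e^\alpha$.
\end{lemma}
\begin{proof}
The moments follow from $\|u\|\,\E[\boldsymbol\zeta\operatorname{sign}\langle\boldsymbol\zeta,u\rangle]=\sqrt{2/\pi}\,u$ and $9\pi/2\le15$. The likelihood ratio of $(\boldsymbol\zeta,\boldsymbol\sigma)$ is at most $(3+\alpha)/(3-\alpha)\le e^\alpha$.
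\end{proof}

Put $m\triangleq\lceil\epsilon\rceil$. Fix a horizon $i\ge m$, a step-size $\mu>0$ and a forgetting factor $\gamma\in(0,1]$, and start from $\w_{k,0}=\g_{k,-1}=0$. At time $0$, agent $k$ lets $\hu_{k,0}$ be the average of $m$ independent outputs $\mathcal R(\nabla Q(0;\x),G,\epsilon/(2m))$, each computed from a fresh sample $\x$.

At each time $n\ge1$, the agent is \emph{active} with probability $m/i$, independently of everything else. An inactive agent sets $\hu_{k,n}=0$. An active agent with $N_{k,n}$ earlier activations computes
\begin{align}
\bu_{k,n}&=\nabla Q(\w_{k,n};\x_{k,n})-(1-\gamma)\nabla Q(\w_{k,n-1};\x_{k,n}),\label{eq:a1}\\
\hu_{k,n}&=\frac im\,\mathcal R\big(\bu_{k,n},R_{k,n},\alpha_{N_{k,n}}\big),
\end{align}
where
\begin{equation}
R_{k,n}\triangleq\gamma G+\delta\|\w_{k,n}-\w_{k,n-1}\|,\qquad
\alpha_j\triangleq\frac{\epsilon m}{2(m+j)(m+j+1)}.
\end{equation}
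For $n=0,\dots,i-1$, all agents then combine with their neighbors:
\begin{align}
\g_{k,n}&=\sum_{\ell\in\mathcal N_k}a_{\ell k}\big((1-\gamma)\g_{\ell,n-1}+\hu_{\ell,n}\big),\label{eq:a3}\\
\w_{k,n+1}&=\sum_{\ell\in\mathcal N_k}a_{\ell k}\big(\w_{\ell,n}-\mu\g_{\ell,n}\big).\label{eq:a4}
\end{align}
The budgets $\alpha_j$ are positive and sum to $\epsilon/2$. An agent that happens to be activated often thus becomes noisier, but it never has to drop out and never introduces bias.

\section{Analysis}
\subsection{Modeling Conditions}
We work under the graph and smoothness conditions of~\cite{VS}. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry an index.

\begin{assumption}[\textbf{Combination matrix}]\label{as:graph}
The matrix $A=[a_{\ell k}]$ is symmetric, doubly stochastic and supported on the graph, and $\lambda_2\triangleq\|A-\frac1K\one\one^{\mathsf T}\|<1$. We write $\Lambda\triangleq\lambda_2^4/(1-\lambda_2)^4$.
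\end{assumption}
\begin{assumption}[\textbf{Loss function}]\label{as:loss}
For every $x$, the gradient $\nabla Q(\cdot;x)$ is $\delta$-Lipschitz and has norm at most $G$.
\end{assumption}
\begin{assumption}[\textbf{Data}]\label{as:data}
The samples of agent $k$ are copies of $\x_k$, independent over time and across agents, and $J(0)-\inf J\le\Delta$.
\end{assumption}
\noindent Assumption~\ref{as:data} concerns accuracy only. Privacy must hold for all data.

\subsection{Privacy Analysis}
Since we want to compare against all algorithms, we define privacy for general protocols.

\begin{definition}[\textbf{Private protocol}]\label{def:dp}
The input of an agent is its entire data stream. A protocol produces a finite transcript $z=(z_1,\dots,z_N)$ of messages in standard Borel spaces. Each $z_n$ is computed by a prescribed agent from the earlier messages, its input and its own randomness, which is independent across agents. Finally, each agent computes in the same way an estimate $\w_k$, which it does not transmit. The protocol is $(\epsilon,\delta_0)$-private if
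\begin{equation}
\PP(z\in E)\le e^\epsilon\,\PP(z'\in E)+\delta_0
\end{equation}
for all events $E$, whenever $z$ and $z'$ arise from inputs that differ at one agent. It is $\epsilon$-private if $\delta_0=0$.
\end{definition}

This is fully interactive local privacy. With $\delta_0=0$ it implies the requirement of~\cite{VS}, which concerns the outgoing messages of one agent. It also covers the scheme of~\cite{VS}. Indeed, once the transcript is fixed, \eqref{eq:vs1}--\eqref{eq:vs2} show that changing the data of agent $k$ moves $\boldsymbol\phi_{k,n}$ by at most $2\mu Gn$ and moves no other $\boldsymbol\phi_{\ell,n}$. That scheme is therefore $\epsilon$-private with the value in~\eqref{eq:old}, multiplied by $\sqrt M$ to pass from the Euclidean to the $\ell_1$ norm.

\begin{theorem}[\textbf{Privacy at every horizon}]\label{th:privacy}
Under Assumption~\ref{as:loss}, recursion \eqref{eq:a1}--\eqref{eq:a4} is $\epsilon$-private.
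\end{theorem}
\begin{proof}
Condition on the activations, which do not depend on the data. All messages are functions of the randomizer outputs. The earlier outputs determine $\w_{k,n}$, $\w_{k,n-1}$ and $R_{k,n}$, and $\|\bu_{k,n}\|\le R_{k,n}$ for every sample. Changing the stream of agent $k$ thus changes only its own factors in the joint density of the outputs. By Lemma~\ref{lem:rand}, the log-density changes by at most $m\cdot\frac{\epsilon}{2m}+\sum_{j\ge0}\alpha_j=\epsilon$.
\end{proof}

\subsection{Performance Analysis}
Assumptions~\ref{as:graph}--\ref{as:data} are in force throughout this subsection. We first show that the shrinking budgets cost only a constant factor. Set $\omega_{k,n}\triangleq(1+N_{k,n}/m)^4$, with $N_{k,0}=0$.

\begin{lemma}[\textbf{Budget depletion}]\label{lem:budget}
Let $\nu$ be the last $n\le i-1$ with $\frac1K\sum_k\omega_{k,n}\le C_1$. For a suitable absolute constant $C_1\ge1$, we have $\PP(\nu<i-1)\le C\rho$.
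\end{lemma}
\begin{proof}
The counts $N_{k,n}$ are nondecreasing in $n$ and are dominated by independent copies of $B\sim\mathrm{Bin}(i,m/i)$. Since $\E e^{B/m}\le e^2$, each moment of $B/m$ is bounded by an absolute constant. Moreover, $\E(B/m-1)^4\le4/m^2$. For $\omega=(1+B/m)^4$ we have $|\omega-16|\le4|B/m-1|(2+B/m)^3$, so Cauchy--Schwarz gives $\operatorname{Var}\omega\le C/m$. Take $C_1\ge\E\omega+1$. Chebyshev's inequality bounds the probability by $C/(Km)$, and $1/(Km)\le\rho$.
\end{proof}

Let $\g_{c,n}\triangleq\frac1K\sum_k\g_{k,n}$, so that $\w_{c,n+1}=\w_{c,n}-\mu\g_{c,n}$. Define the tracking error $\be_n\triangleq\g_{c,n}-\frac1K\sum_k\nabla J_k(\w_{k,n})$ and the stopped averages
\begin{equation}
\mathcal E\triangleq\frac1i\E\sum_{n=0}^\nu\|\be_n\|^2,\quad
Y\triangleq\frac1i\E\sum_{n=0}^\nu\|\g_{c,n}\|^2,\quad
W\triangleq\frac1{iK}\E\sum_{n=0}^\nu\sum_k\|\w_{k,n}-\w_{c,n}\|^2.
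\end{equation}
All second moments below are finite, by induction on $n$.

\begin{lemma}[\textbf{Tracking error and disagreement}]\label{lem:track}
There are absolute constants $c_1,C_2$ such that, if $1/i\le\gamma\le1$ and
\begin{equation}\label{eq:net}
\mu^2\delta^2\Lambda\,iK(1+K\rho)\le c_1,
\end{equation}
then $\mathcal E+\delta^2W\le C_2\,i\rho\,(\gamma G^2+\mu^2\delta^2Y/\gamma)$.
\end{lemma}
\begin{proof}
Let $\E_n$ denote expectation given everything drawn before time $n$. These draws determine $\w_{k,n}$, $\omega_{k,n}$ and the event $\{n\le\nu\}$. By Lemma~\ref{lem:rand} and $m/\epsilon^2\le2/\epsilon_*$, the variance of $\hu_{k,0}$ is at most $120K\rho G^2$, and for $n\ge1$,
\begin{equation}\label{eq:mom}
\E_n\hu_{k,n}=\nabla J_k(\w_{k,n})-(1-\gamma)\nabla J_k(\w_{k,n-1}),\qquad
\E_n\|\hu_{k,n}\|^2\le480\,iK\rho\,\omega_{k,n}R_{k,n}^2.
\end{equation}
Put $U\triangleq\frac1{iK}\E\sum_{n=1}^\nu\sum_k\|\hu_{k,n}\|^2$. We have $\E\|\be_0\|^2\le120\rho G^2$ and
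\[
\be_n=(1-\gamma)\be_{n-1}+\frac1K\sum_k(\hu_{k,n}-\E_n\hu_{k,n}),
\]
where the summands are conditionally independent. Squaring, multiplying by $\one_{n\le\nu}$ and summing expectations gives
\begin{equation}\label{eq:E}
\gamma\mathcal E\le120\rho G^2/i+U/K.
\end{equation}

Let $\hu_n$ stack the vectors $\hu_{k,n}$, and let $\check\g_n,\check\w_n$ stack the deviations from the centroids. Then
\[
\|\check\g_n\|\le\lambda_2(\|\check\g_{n-1}\|+\|\hu_n\|),\qquad
\|\check\w_{n+1}\|\le\lambda_2(\|\check\w_n\|+\mu\|\check\g_n\|).
\]
Two applications of Young's convolution inequality give $\sum_{n\le\nu}\|\check\w_n\|^2\le\mu^2\Lambda\sum_{n\le\nu}\|\hu_n\|^2$ on every sample path. Since $\E\|\hu_{k,0}\|^2\le120(1+K\rho)G^2$, condition~\eqref{eq:net} yields
\begin{equation}\label{eq:W}
\delta^2W\le\frac{c_1U}{iK(1+K\rho)}+\frac{120c_1G^2}{i^2K}.
\end{equation}

Next, $R_{k,n}\le\gamma G+\mu\delta\|\g_{c,n-1}\|+\delta\|\check\w_{k,n}\|+\delta\|\check\w_{k,n-1}\|$. For $n\le\nu$, the sum $\sum_k\omega_{k,n}$, and hence each of its terms, is at most $C_1K$. Thus~\eqref{eq:mom} gives
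\[
U\le C\,iK\rho\,(\gamma^2G^2+\mu^2\delta^2Y+K\delta^2W).
\]
Insert~\eqref{eq:W}. For small $c_1\le1$, the multiple of $U$ on the right is at most $U/2$. Using $i\gamma\ge1$, we obtain $U\le C\,iK\rho(\gamma^2G^2+\mu^2\delta^2Y)$. Finally, \eqref{eq:E}, \eqref{eq:W} and $1/(iK)\le\rho$ give $\mathcal E+\delta^2W\le240\rho G^2+2U/(K\gamma)$, and the claim follows.
\end{proof}

\begin{theorem}[\textbf{Stationarity bound}]\label{th:upper}
Suppose that $\mu\delta\le1/2$, that~\eqref{eq:net} holds, and that $\gamma=1/i+8C_2\,i\rho\mu^2\delta^2\le1$. Then
\begin{equation}\label{eq:upper}
\frac1i\sum_{n=0}^{i-1}\E\|\nabla J(\w_{c,n})\|^2\le\frac{2\Delta}{\mu i}+CG^2\rho+C(G\delta\rho\,\mu i)^2.
\end{equation}
Twice this bound holds for $\frac1{iK}\sum_{n=0}^{i-1}\sum_k\E\|\nabla J(\w_{k,n})\|^2$.
\end{theorem}
\begin{proof}
Smoothness and $\mu\delta\le1/2$ give
\[
J(\w_{c,n+1})\le J(\w_{c,n})-\frac\mu2\|\nabla J(\w_{c,n})\|^2-\frac\mu4\|\g_{c,n}\|^2+\frac\mu2\|\g_{c,n}-\nabla J(\w_{c,n})\|^2.
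\]
The last squared norm is at most $2\|\be_n\|^2+2\delta^2\|\check\w_n\|^2/K$. Write $\Gamma=\frac1i\E\sum_{n\le\nu}\|\nabla J(\w_{c,n})\|^2$. Summing up to $\nu$, adding $\delta^2W$ to both sides and applying Lemma~\ref{lem:track}, we find
\[
\Gamma+\delta^2W+\frac Y2\le\frac{2\Delta}{\mu i}+3(\mathcal E+\delta^2W)\le\frac{2\Delta}{\mu i}+3C_2\,i\gamma\rho G^2+\frac{3Y}8.
\]
The terms in $Y$ can be dropped. The times $n>\nu$ contribute at most $G^2\PP(\nu<i-1)\le CG^2\rho$, which proves~\eqref{eq:upper}. The last claim follows from $\|\nabla J(\w_{k,n})\|^2\le2\|\nabla J(\w_{c,n})\|^2+2\delta^2\|\check\w_{k,n}\|^2$.
\end{proof}

\begin{corollary}[\textbf{Achievable rate}]\label{cor:upper}
Let $H\triangleq(\Delta/(G\delta\rho)^2)^{1/3}$ and $\mu=H/i$, and take $\gamma$ as in Theorem~\ref{th:upper}. For every
\begin{equation}\label{eq:horizon}
i\ge C\big[m+\delta H+\delta^2H^2\big(\rho+\Lambda K(1+K\rho)\big)\big],
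\end{equation}
the recursion is $\epsilon$-private and satisfies~\eqref{eq:new} with an absolute constant.
\end{corollary}
\begin{proof}
Condition~\eqref{eq:horizon} implies the hypotheses of Theorem~\ref{th:upper}. Substitute $\mu i=H$ in~\eqref{eq:upper}, and use Theorem~\ref{th:privacy}.
\end{proof}

The topology affects the number of iterations but not the final accuracy. The term involving $\Lambda$ in~\eqref{eq:horizon} can be suppressed by repeating each combination step $j$ times, which replaces $\lambda_2$ by $\lambda_2^j$.

\section{Optimality}
We now bound $\|\nabla J(\w_c)\|$ from below for the centroid $\w_c=\frac1K\sum_k\w_k$ of any private protocol. This includes publicly announced estimates. It also includes the time average in~\eqref{eq:old}, since the last message can announce a random iteration. Note that $\w_c$ need not be private, because the $\w_k$ may depend on the data arbitrarily.

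The idea is to hide a chain of $T$ addresses, each with order $M$ bits. At each address, the data hold a pointer of strength $\beta$ to the next one. Reading one pointer takes about $M/(\epsilon_*\beta^2)$ agents, and following it lowers the loss by only about $\beta$. A loss of bounded range therefore has room for $T\approx1/\beta$ links. We will show that their costs add up, so that $K\gtrsim M/(\epsilon_*\beta^3)$ is necessary.

\subsection{Construction of the Loss}
Let $\mathcal H=\{\pm d^{-1/2}\}^d$. Greedy packing and Hoeffding's inequality give a set $\mathcal C\subset\mathcal H$ with $|\mathcal C|\ge e^{d/8}$ and pairwise distances at least $1$. Fix a public address $\theta_0\in\mathcal C$, and let $\theta_1,\dots,\theta_T\in\mathcal C$ be the hidden addresses. The variable $w=(s,y^0,y^1)\in\R\times\R^d\times\R^d$ consists of a clock and two registers. Level $t$ of the chain uses the register $y_t\triangleq y^{t\bmod2}$.

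Let $S(u)=6u^5-15u^4+10u^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. It is $C^2$, with $0<S'\le2$ on $(0,1)$. Put $\widehat S(u)=\int_{-\infty}^uS$. For a unit vector $a$, define
\begin{gather*}
b(y)=1-S(8\|y\|-1),\qquad \tilde b(y)=b(y/2),\qquad r(y)=\widehat S(\|y\|-2),\\
h(y;a)=\big(1-S(\|y\|-3)\big)\big(1-\|y-a\|^2/25\big)\in[0,1].
\end{gather*}
The bump $b$ equals $1$ for $\|y\|\le1/8$ and vanishes for $\|y\|\ge1/4$, so $\tilde b=1$ wherever $b>0$. Expanding the square gives $h(y;a)=h_0(y)+\langle a,h_1(y)\rangle$, where $h_0,h_1$ do not depend on $a$. The functions of the clock are
\begin{gather*}
\phi_{-1}(s)=1-S(s+1),\qquad \phi_T(s)=S(s-3T+1),\\
\phi_t(s)=S(s-3t+1)-S(s-3t-2)\quad(0\le t<T),\\
\psi_t(s)=\tfrac1{16}\big[S(s-3t+2)-S(s-3t)\big],\qquad D(s)=2s+3-2\widehat S(s-3T-1).
\end{gather*}
The $\phi_t$ are nonnegative and sum to one. We have $D'=2$ for $s\le3T+1$, and $1\le D\le6T+6$ for $s\ge-1$. Abbreviate
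\[
B_t=b(y_t-\theta_t),\qquad\tilde B_t=\tilde b(y_t-\theta_t),\qquad H_t=h(y_t;\theta_t),
\]
with $B_{-1}=\tilde B_{-1}=1$ and $H_{-1}=0$, and set
\begin{equation}\label{eq:F}
F(w)=s+r(y^0)+r(y^1)-D\sum_{t=-1}^T\phi_tB_t-\sum_{t=0}^T\psi_t\big(\tilde B_{t-1}H_t+\tilde B_tH_{t-1}\big).
\end{equation}
Descent on $F$ advances the clock when the registers hold the right addresses and rewinds it otherwise. The last sum lets a correct register pull the other one into place.

\begin{lemma}[\textbf{Location of stationary points}]\label{lem:geom}
We have $F(0)-\inf F\le6T+8$. There is an absolute constant $c_2\in(0,1)$ such that $\|\nabla F(w)\|\ge c_2$ whenever $\|y_T-\theta_T\|>1/4$.
\end{lemma}
\begin{proof}
We have $F(0)\le0$, $F\ge-6T-8$ for $s\ge-1$, and $F\ge-3$ for $s\le-1$. This proves the first claim.

Let $I_t=[3t-2,3t+1]$, with $I_0$ extended to $-\infty$ and $I_T$ to $+\infty$. For $s\in I_t$, only $\phi_{t-1}$, $\phi_t$ and $\psi_t$ contribute to~\eqref{eq:F}, and levels $t-1$ and $t$ use different registers. For $j\in\{t-1,t\}$ with $j\ge0$ and $y_j\ne\theta_j$, let $\partial_j$ be the derivative in $y_j$ along the unit vector pointing away from $\theta_j$. When $\|y_j\|\ge2$,
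\[
\partial_j\|y_j\|\ge\frac{\|y_j\|-1}{\|y_j\|+1}>0.
\]
Hence every term of~\eqref{eq:F} contributes nonnegatively to $\partial_jF$. Moreover, $-\partial_jH_j=2\|y_j-\theta_j\|/25$ if $\|y_j\|\le3$, and $\partial_jr(y_j)\ge1/2$ otherwise. Writing $j'$ for the other level, we conclude that
\begin{equation}\label{eq:pull}
\psi_t(s)=\tfrac1{16},\quad B_{j'}>0,\quad B_j<1\qquad\Longrightarrow\qquad\partial_jF\ge\tfrac1{1600}.
\end{equation}

Suppose first that $s\in[3t-1,3t]$, where $\psi_t=1/16$ and $\psi_t'=0$. If $B_{t-1}=B_t=0$, then $\partial_sF=1$. If $B_{t-1}=B_t=1$, then $\partial_sF=1-D'=-1$. In every other case~\eqref{eq:pull} applies to one of the two levels.

For the remaining $s\in I_t$, a single $\phi_j$ equals one near $s$. Since $|\psi_t'|\le1/8$, we have $|\partial_sF-(1-D'B_j)|\le1/4$. If $s>3T+1$, then $j=T$ and $B_T=0$ by hypothesis, so $\partial_sF\ge3/4$. Otherwise $D'=2$, and $|\partial_sF|\ge1/4$ unless $B_j\in[1/4,3/4]$. In that last case $j\ge0$ and $D\ge1$, so
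\[
\partial_jF\ge-\partial_jB_j\ge8\min\{S'(u):S(u)\in[1/4,3/4]\}>0.\qedhere
\]
\end{proof}

We now hide $F$ in the data. A data point $x$ has one \emph{cell} for each level $0\le t\le T$ and each address $a\in\mathcal C$:
\[
x_{t,a}=(\sigma_{t,a},\xi^+_{t,a},\xi^-_{t,a})\in\{\pm1\}\times\mathcal H\times\mathcal H.
\]
Its entries are a mark, a forward pointer and a backward pointer. Put $\psi_t^+=\psi_{t+1}$ and $\psi_t^-=\psi_t$, except that $\psi_T^+=\psi_0^-=0$. With the public function $F_0=s+r(y^0)+r(y^1)-D\phi_{-1}-\psi_0H_0$, define
\begin{align}
q(w;x)=\beta F_0(w)&-\sum_{t,a}2\beta\sigma_{t,a}\,D\phi_t\,b(y_t-a)\notag\\
&-\sum_{t,a}\sum_{\pm}\psi_t^\pm\,\tilde b(y_t-a)\Big[2\beta\sigma_{t,a}h_0(y_{t\pm1})+\big\langle\xi^\pm_{t,a},h_1(y_{t\pm1})\big\rangle\Big].\label{eq:q}
\end{align}
This function is affine in $x$. At any $w$, at most two levels contribute, with at most one address each. The radial cut-offs are constant near the origin, so their first two derivatives are bounded independently of $d$. Consequently, if $\beta T\le1$, there is an absolute constant $C_3$ such that
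\begin{gather}
\|\nabla q(w;x)\|\le C_3,\qquad\|\nabla^2q(w;x)\|\le C_3,\label{eq:qsmooth}\\
|q(w;x)-q(w;x')|+\|\nabla q(w;x)-\nabla q(w;x')\|\le C_3\max_{t,a}\|x_{t,a}-x'_{t,a}\|\label{eq:qlip}
\end{gather}
for all $x,x'$ in the convex hull of the data space.

For $-1\le t\le T$, let $P_t$ be the following law of $x$. All signs are independent, and they are unbiased except in the \emph{planted} cells $(j,\theta_j)$, $0\le j\le t$, where
\begin{equation}
\E\sigma_{j,\theta_j}=\tfrac12,\qquad\E\xi^\pm_{j,\theta_j}=\beta\theta_{j\pm1}\qquad(\theta_{-1}=\theta_{T+1}=0).
\end{equation}
Comparing~\eqref{eq:F} with~\eqref{eq:q} shows that $\E q(w;x)=\beta F(w)$ under $P_T$.

\subsection{Information Analysis}
Write $Pf$ for the mean of $f$ under $P$, and put $L=40$. Given $v_1,\dots,v_T\in\mathcal H$, define $P_t'$ like $P_t$, but with forward pointers of mean $L\beta v_{j+1}$, where $v_{T+1}=0$. We call $v$ \emph{coupled} to $\theta$ if, given $\theta$, its signs are independent and $\E v_j=\theta_j/L$. In that case $P_T'$ averages to $P_T$, although $v$ carries only a small fraction of the information in $\theta$.

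The next lemma shows that a private agent reveals little about the difference between the two laws. It rests on reverse hypercontractivity (see~\cite{MOS}), of which we prove the case needed.

\begin{lemma}[\textbf{Cost of replacing the pointers}]\label{lem:hyper}
Let $L\beta\le1/8$, fix $\theta$, and let $v$ be coupled to $\theta$. Every function $f$ with $e^{-\epsilon}\le f\le1$ satisfies
\[
\log P_Tf-\E_v\log P_T'f\le40L^2\beta^2\epsilon_*.
\]
\end{lemma}
\begin{proof}
Let $p=1-20L^2\beta^2\ge1/2$. We first show that
\begin{equation}\label{eq:rev}
\E_v\log P_T'f\ge\tfrac1p\log P_T(f^p)\qquad\text{for all }f>0.
\end{equation}
Consider a single sign $x$ of a planted forward pointer. It has mean $\bar x=\pm\beta$ and conditional mean $\bar x+\zeta$ given $v$, where $\E\zeta=0$, $\E\zeta^2\le L^2\beta^2$ and $|\zeta|\le1/4$. After scaling, $f=1+u(x-\bar x)$ with $|u|\le8/7$ and $f\le3$. As $|u\zeta|\le1/2$, the left side of~\eqref{eq:rev} is $\E\log(1+u\zeta)\ge-u^2L^2\beta^2$. Taylor's theorem gives $f^p\le1+p(f-1)-\frac{p(1-p)}{18}(f-1)^2$. The right side is therefore at most $-\frac{1-p}{18}u^2(1-\beta^2)\le-u^2L^2\beta^2$. For a sign unaffected by $v$, \eqref{eq:rev} is Jensen's inequality.

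The general case follows by induction on the number of signs. Let $\|\cdot\|_p$ be the $p$-mean over the first sign, and let $P''$ be the conditional law of the other signs given $v$. The one-sign inequality and the concavity of $\|\cdot\|_p$ on positive functions give
\[
\E_v\log P_T'f\ge\E_v\log\|P''f\|_p\ge\E_v\log P''\|f\|_p,
\]
and the induction hypothesis applies to $\|f\|_p$.

Now rescale the given $f$ so that $P_Tf=1$. Jensen's inequality under the law $fP_T$ gives $\log P_T(f^p)\ge-(1-p)P_T(f\log f)$. We have $P_T(f\log f)\le\epsilon$, because $f\le e^\epsilon$. Also, $\Phi(u)=\log P_T(f^u)$ satisfies $\Phi''\le\epsilon^2/4$, since $\Phi''$ is a variance of $\log f$. Hence $P_T(f\log f)=\int_0^1u\Phi''(u)\,du\le\epsilon^2$. Together with~\eqref{eq:rev}, this gives the bound $\frac{1-p}p\epsilon_*\le40L^2\beta^2\epsilon_*$.
\end{proof}

\begin{lemma}[\textbf{The last address stays hidden}]\label{lem:hide}
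There are absolute constants $c_3,C_4$ with the following property. Suppose that
\begin{equation}\label{eq:hide}
4\le T\le K,\qquad\beta\le c_3,\qquad d\ge C_4(\epsilon+\log K),\qquad K\epsilon_*\beta^2\le c_3Td.
\end{equation}
Draw $\theta_1,\dots,\theta_T$ independently and uniformly from $\mathcal C$, and then inputs $x_1,\dots,x_K$ independently from $P_T$. For every $\epsilon$-private protocol with final estimates $\hat y_k\in\R^d$, the centroid $\hat y=\frac1K\sum_k\hat y_k$ satisfies $\PP(\|\hat y-\theta_T\|\le1/4)\le0.1$.
\end{lemma}
\begin{proof}
We define a time at which the protocol ``discovers'' each level. We then show that it is unlikely to discover $T-2$ levels in order, that it cannot skip a level, and that the centroid misses $\theta_T$ when the last three levels remain undiscovered. Throughout, $c_3$ is sufficiently small and $C_4$ sufficiently large.

\smallskip\noindent\emph{Step 1: Product structure.}
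Given the inputs and a prefix of the transcript, the random seeds of the agents are independent, and the law of each seed depends only on the prefix and that agent's input. This follows by induction on the number of messages. Grouping the conditional densities of the messages by sender, the density of $z_{\le n}$ is thus proportional to $\prod_kf_{k,n}(x_k)$, with a factor that does not involve the inputs. Here $f_{k,n}$ is determined by $z_{\le n}$, $f_{k,0}=1$, and $f_{k,n}=f_{k,n-1}$ unless agent $k$ sends $z_n$. Normalize so that $\max_xf_{k,n}(x)=1$. As the input space is finite, privacy gives $e^{-\epsilon}\le f_{k,n}\le1$ almost surely.

For independent inputs of law $P$, the density becomes proportional to $\prod_kPf_{k,n}$. For each $x$, the ratio $f_{k,n}(x)/Pf_{k,n}$ is then a martingale in $n$, since it is the likelihood ratio obtained by fixing $x_k=x$.

We use two families of laws for $(\theta,v,z)$, with $\theta$ uniform in both.
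\begin{itemize}
\item Under $\PP_t$, the vector $v$ is coupled to $\theta$ and the inputs are drawn from $P_t$. The law of $z$ given $(\theta,v)$ depends only on $\theta_{\le t+1}$.
\item Under $\PP_t'$, the vector $v$ is uniform and independent of $\theta$, and the inputs are drawn from $P_t'$. The law of $z$ given $(\theta,v)$ depends only on $\theta_{\le t}$ and $v$.
\end{itemize}
The actual experiment is $\PP_T$.

\smallskip\noindent\emph{Step 2: Influence of a cell.}
The density of any planted cell with respect to the uniform law has second moment at most $\chi\triangleq\frac54(1+L^2\beta^2)^{2d}$. For $1\le t\le T$ and complex $f$, define the seminorm
\[
\|f\|_t\triangleq\sup|\widetilde Pf-Pf|.
\]
The supremum is over $P\in\{P_{t-1},P_{t-1}'\}$ and over all $\widetilde P$ obtained from $P$ by redrawing cell $(t,\theta_t)$ independently from a density of second moment at most $\chi$. This seminorm depends only on $(\theta_{\le t},v_{\le t})$. It bounds both $|P_tf-P_{t-1}f|$ and $|P_t'f-P_{t-1}'f|$. We claim that, for fixed $(\theta_{<t},v_{<t})$ and $|f|\le1$,
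\begin{equation}\label{eq:bessel}
\frac1{|\mathcal C|}\sum_{\theta_t\in\mathcal C}\max_{v_t}\|f\|_t^2\le\frac{2\chi^2}{|\mathcal C|}\le e^{-d/10}.
\end{equation}
Take $P=P_{t-1}$, and note that $P_{t-2}$ does not depend on $(\theta_t,v_t)$. When $\theta_t=a$, we can write
\[
\widetilde Pf-Pf=P_{t-2}(fu_a),\qquad u_a(x)=p_a(x_{t-1,\theta_{t-1}})\big(\tilde p_a(x_{t,a})-1\big),
\]
where $p_a,\tilde p_a$ are densities of second moment at most $\chi$. However these densities are chosen, the functions $u_a$ are orthogonal in $L^2(P_{t-2})$ and have squared norm at most $\chi^2$. Bessel's inequality gives $\sum_a|P_{t-2}(fu_a)|^2\le\chi^2$. The same argument applies to the primed laws, with any choice of $v_t$ for each $a$. This proves~\eqref{eq:bessel}.

\smallskip\noindent\emph{Step 3: Discovery times.}
Let $\eta=e^{-\epsilon}/(KT)$, and let $\tau_t$ be the first $n$ with $\max_k\|f_{k,n}\|_t>\eta$, or $\infty$ if there is none. These are stopping times for the filtration $\mathcal F_n$ generated by $(\theta,v,z_{\le n})$, and $\tau_t\ge1$.

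Let $t\le t'$ and $\tau=\min\{N,\tau_t,\dots,\tau_{t'}\}$. At time $\tau$, every agent other than the last sender has $P_{t'}f_{k,\tau}/P_{t-1}f_{k,\tau}\le1+T\eta e^\epsilon=1+1/K$. For the last sender the ratio is at most $e^\epsilon$. The same holds for the primed laws. Therefore
\begin{equation}\label{eq:dom}
\PP_{t'}\le e^{1+\epsilon}\,\PP_{t-1}\quad\text{and}\quad\PP_{t'}'\le e^{1+\epsilon}\,\PP_{t-1}'\qquad\text{on }\mathcal F_\tau.
\end{equation}
Next, let $\QQ$ be any of the laws of Step 1, with input law $P$. The process $\|f_{k,n}/Pf_{k,n}\|_t^2$ is a submartingale, and it lies between $\|f_{k,n}\|_t^2$ and $e^{2\epsilon}\|f_{k,n}\|_t^2$. By optional stopping, every $E\in\mathcal F_{\tau_t}$ with $E\subset\{\tau_t<\infty\}$ satisfies
\begin{equation}\label{eq:doob}
\QQ(E)\le e^{2\epsilon}\eta^{-2}\,\E_{\QQ}\Big[\one_E\sum_k\|f_{k,N}\|_t^2\Big].
\end{equation}
The product of the constants in \eqref{eq:bessel}--\eqref{eq:doob}, summed over the agents, is
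\[
p_0\triangleq e^{1+3\epsilon}\eta^{-2}Ke^{-d/10}\le e^{-d/20}.
\]

\smallskip\noindent\emph{Step 4: Discovering the levels in order is unlikely.}
Let $E_t=\{\tau_1<\dots<\tau_t<\infty\}$, and let $E_0$ be the sure event. Under $\PP_{t-1}'$, the address $\theta_t$ is uniform given $(\theta_{<t},v,z)$, and these variables determine $E_{t-1}$. Apply~\eqref{eq:dom}, then~\eqref{eq:doob} with $\one_{E_t}\le\one_{E_{t-1}}$, and then~\eqref{eq:bessel}:
\[
\PP_t'(E_t)\le e^{1+\epsilon}\,\PP_{t-1}'(E_t)\le p_0\,\PP_{t-1}'(E_{t-1}).
\]
For $E_*=E_{T-2}\cap\{\tau_{T-2}\le\min(\tau_{T-1},\tau_T)\}$, it follows that
\[
\PP_T'(E_*)\le e^{1+\epsilon}\,\PP_{T-3}'(E_{T-2})\le p_0^{T-2}\le e^{-Td/40}.
\]
We transfer this bound to $\PP_T$. Each coupled sign of $v$ has divergence at most $1/L^2$ from a uniform sign. Under $\PP_T$, moreover, $v$ and $z$ are independent given $\theta$. The chain rule and Lemma~\ref{lem:hyper}, applied for each fixed $(\theta,z)$, give
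\[
\mathrm{KL}(\PP_T\|\PP_T')\le\frac{Td}{L^2}+\sum_k\E_{\PP_T}\log\frac{P_Tf_{k,N}}{P_T'f_{k,N}}\le\frac{Td}{L^2}+40L^2K\epsilon_*\beta^2.
\]
By data processing, $L=40$ and~\eqref{eq:hide},
\begin{equation}\label{eq:order}
\PP_T(E_*)\le\frac{\mathrm{KL}(\PP_T\|\PP_T')+\log2}{Td/40}\le0.05.
\end{equation}

\smallskip\noindent\emph{Step 5: Skipping a level is unlikely.}
For $1\le t<j\le T$, let $O_{t,j}=\{\tau_j=\min_{l\ge t}\tau_l<\infty\}$. Under $\PP_{t-1}$, the address $\theta_j$ is uniform given $(\theta_{<j},v_{<j},z)$. Hence \eqref{eq:dom}, \eqref{eq:doob} and \eqref{eq:bessel} give
\[
\PP_T(O_{t,j})\le e^{1+\epsilon}\,\PP_{t-1}(\tau_j<\infty)\le p_0.
\]
If no $O_{t,j}$ occurs, then $\tau_t<\tau_j$ whenever $t<j$ and $\tau_j<\infty$. In that case either $E_*$ or the event $V=\{\tau_{T-2}=\tau_{T-1}=\tau_T=\infty\}$ occurs. With~\eqref{eq:order}, we obtain
\begin{equation}\label{eq:V}
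\PP_T(V^c)\le0.05+T^2p_0\le0.06.
\end{equation}

\smallskip\noindent\emph{Step 6: The centroid.}
Let $\Psi(P)$ be the conditional mean of $\exp(-d\|\hat y-\theta_T\|^2/4)$ given $z$, when the inputs are drawn from $P$. For $\zeta\in\R^d$, let $\varphi_k(x)$ be the conditional mean of $e^{\mathrm i\langle\zeta,\hat y_k\rangle/K}$ given $z$ and $x_k=x$. This function does not depend on $(\theta,v)$. Taking $\zeta\sim\mathcal N(0,\frac d2I_d)$ and using Step 1,
\[
\Psi(P)=\E_\zeta\Big[e^{-\mathrm i\langle\zeta,\theta_T\rangle}\prod_k\frac{P(f_{k,N}\varphi_k)}{Pf_{k,N}}\Big].
\]
Each factor has modulus at most one and denominator at least $e^{-\epsilon}$. Therefore
\[
|\Psi(P_T)-\Psi(P_{T-2})|\le e^\epsilon\,\E_\zeta\sum_k\sum_{t=T-1}^T\big(\|f_{k,N}\varphi_k\|_t+\|f_{k,N}\|_t\big).
\]
Under $\PP_{T-3}$, for $t\in\{T-1,T\}$, the address $\theta_t$ is uniform given $(\theta_{<t},v_{<t},z)$. By~\eqref{eq:bessel}, the right side has mean at most $4Ke^\epsilon e^{-d/20}$.

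The law $P_{T-2}$ does not involve $\theta_T$, and any point of $\R^d$ is at distance less than $1/2$ from at most one element of $\mathcal C$. Averaging over $\theta_T$ thus gives $\E_{\PP_{T-3}}\Psi(P_{T-2})\le e^{-d/8}+e^{-d/16}$. Markov's inequality and~\eqref{eq:dom}, in which $\tau=N$ on $V$, now yield
\begin{align*}
\PP_T\big(V,\ \|\hat y-\theta_T\|\le\tfrac14\big)&\le e^{d/64}\,\E_{\PP_T}[\one_V\Psi(P_T)]\le e^{d/64+1+\epsilon}\,\E_{\PP_{T-3}}\Psi(P_T)\\
&\le e^{d/64+1+\epsilon}\big(e^{-d/8}+e^{-d/16}+4Ke^\epsilon e^{-d/20}\big)\le0.04.
\end{align*}
Together with~\eqref{eq:V}, this proves the lemma.
\end{proof}

To cover Gaussian perturbations as well, we reduce approximate to pure privacy. A reduction of this kind for noninteractive protocols was given in~\cite{BNS}. The version below permits any number of rounds.

\begin{lemma}[\textbf{From approximate to pure privacy}]\label{lem:pure}
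Let $\epsilon\le1$ and let the input space be finite. For every $(\epsilon,\delta_0)$-private protocol, there is a $6\epsilon$-private protocol whose transcript and estimates are, for all inputs, within total variation distance $CK\delta_0/\epsilon^2$ of the original ones.
\end{lemma}
\begin{proof}
Fix a reference input $x^\circ$, an agent $k$ and an input $x$. Let $X_n\in[0,\infty]$ be the product, over the messages of agent $k$ up to time $n$, of the ratios of their conditional densities under $x$ and $x^\circ$. For any fixed inputs of the other agents, $X_n$ is the likelihood ratio between the corresponding transcript laws $\QQ$ and $\QQ^\circ$.

Let $\tau$ be the first exit time of $X_n$ from $[e^{-2\epsilon},e^{2\epsilon}]$. The event $E$ of an upward exit satisfies $\QQ^\circ(E)\le e^{-2\epsilon}\QQ(E)$ and $\QQ(E)\le e^\epsilon\QQ^\circ(E)+\delta_0$. Both probabilities are thus at most $2\delta_0/\epsilon$. Downward exits are symmetric.

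Let $\bar X_n$ be $X_{\min(n,\tau)}$ clipped to this interval, and let $\pi_n=\E^\circ[\bar X_n-\bar X_{n-1}\mid z_{<n}]$. This drift does not depend on the other inputs. It vanishes unless agent $k$ sends $z_n$ and $\tau\ge n$, in which case
\[
\pi_n=\E^\circ[\bar X_n\one_{\tau=n}\mid z_{<n}]-X_{n-1}\,\QQ(\tau=n\mid z_{<n}).
\]
Hence $\E^\circ\sum_n|\pi_n|\le e^2\QQ^\circ(\tau<\infty)+\QQ(\tau<\infty)\le C\delta_0/\epsilon$.

Let $X_n'$ be $\bar X_n-\sum_{j\le n}\pi_j$, frozen just before the first step at which $\sum_{j\le n}|\pi_j|>\epsilon/20$. The freezing is predictable, so $X'$ is a $\QQ^\circ$-martingale. It starts at one and stays in $[e^{-3\epsilon},e^{3\epsilon}]$. In the new protocol, agent $k$ with input $x$ draws its message from the reference kernel multiplied by $X_n'/X_{n-1}'$. It keeps the original conditional law of its estimate given $(z,x)$. The new transcript has density $\prod_kX'_{k,N}$ relative to the law with all inputs equal to $x^\circ$, so it is $6\epsilon$-private.

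Modifying agent $k$ alone changes the law in total variation by
\[
\E^\circ(X_N'-X_N)_+\le\E^\circ\sum_n|\pi_n|+e^3\,\QQ^\circ\Big(\tau<\infty\text{ or }\sum_n|\pi_n|>\frac\epsilon{20}\Big)\le\frac{C\delta_0}{\epsilon^2}.
\]
These errors add over the agents. Indeed, if $p_k,p_k'$ are the products of the old and new message densities of agent $k$, then $(\prod_kp_k-\prod_kp_k')_+\le\sum_k(p_k-p_k')_+\prod_{\ell\ne k}p_\ell$.
\end{proof}

\subsection{The Lower Bound}
It remains to choose the length of the chain and the strength of the pointers.

\begin{theorem}[\textbf{Limit of private decentralized learning}]\label{th:lower}
There are absolute constants $c_0,C_0$ with the following property. Let $G,\delta,\Delta,\epsilon>0$ and $\kappa\triangleq\min\{1,\delta\Delta/G^2\}$, and suppose that
\begin{equation}\label{eq:regime}
M\ge C_0(\epsilon+\log K),\qquad K\ge C_0\,M\kappa^{-2}\max\{\epsilon^2,\epsilon^{-2}\}.
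\end{equation}
Then there is a loss satisfying Assumption~\ref{as:loss} such that, for every $\epsilon$-private protocol, some deterministic data satisfying Assumption~\ref{as:data} give
\begin{equation}
\|\nabla J(\w_c)\|^2\ge c_0\,G^2(\kappa\rho)^{2/3}
\end{equation}
with probability at least $1/2$. For $\epsilon\le1$, the same holds for every $(\epsilon,\delta_0)$-private protocol with $\delta_0\le c_0\epsilon^2/K$.
\end{theorem}
\begin{proof}
Let $d=\lfloor(M-1)/2\rfloor$, leaving one coordinate unused if $M$ is even. Set
\[
\beta=c_5(\kappa\rho)^{1/3},\qquad T=\lfloor c_4\kappa/\beta\rfloor,\qquad Q(w;x)=\frac{G^2}{C_3\delta}\,q\Big(\frac{\delta w}G;x\Big).
\]
We choose $c_4\le1$ small, then $c_5$ small, and then $C_0$ large. Since $\beta T\le1$, Assumption~\ref{as:loss} follows from~\eqref{eq:qsmooth}.

We first verify~\eqref{eq:hide}. By~\eqref{eq:regime}, $\rho\le\kappa^2/C_0$. Hence $\beta\le c_5\kappa C_0^{-1/3}$, which gives $\beta\le c_3$ and $T\ge4$. Also,
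\begin{equation}\label{eq:beta}
\Big(\beta\sqrt{K/M}\Big)^6=\frac{c_5^6\kappa^2K}{M\epsilon_*^2}\ge c_5^6C_0,
\end{equation}
so $T\le1/\beta\le K$. The condition on $d$ follows from~\eqref{eq:regime}. Finally,
\[
K\epsilon_*\beta^2=c_5^3M\kappa/\beta\le2c_5^3MT/c_4\le c_3Td.
\]

Draw $\theta$ and $x_1,\dots,x_K$ as in Lemma~\ref{lem:hide}, and give agent $k$ the constant stream $x_k$. Since $q$ is affine in the data, $J=Q(\cdot\,;\bar x)$ with $\bar x=\frac1K\sum_kx_k$. Each cell has norm $\sqrt3$, so McDiarmid's inequality gives, conditionally on $\theta$,
\[
\PP\Big(\|\bar x_{t,a}-\E x_{t,a}\|>\sqrt{3/K}+u\Big)\le e^{-Ku^2/6}.
\]
There are at most $e^{2d}$ cells. With probability at least $0.9$, all these deviations are therefore at most $C\sqrt{d/K}$, which is at most $c_2\beta/(2C_3)$ by~\eqref{eq:beta}. On this event, \eqref{eq:qlip} shows that $q(\cdot\,;\bar x)$ and its gradient are uniformly within $c_2\beta/2$ of $\beta F$ and its gradient. Lemma~\ref{lem:geom} then gives
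\[
J(0)-\inf J\le\frac{G^2\beta(6T+9)}{C_3\delta}\le\frac{Cc_4\kappa G^2}\delta\le\Delta.
\]
It also gives $\|\nabla J(\w_c)\|\ge c_2\beta G/(2C_3)$, unless the register $y_T$ of $\delta\w_c/G$ lies within $1/4$ of $\theta_T$. By Lemma~\ref{lem:hide}, this exception has probability at most $0.1$.

With probability at least $0.8$, the data are thus admissible and the gradient is large. By averaging, the same holds for some fixed admissible data.

For approximate privacy, apply Lemma~\ref{lem:hide} to the protocol given by Lemma~\ref{lem:pure}. Replacing $\epsilon$ by $6\epsilon$ in~\eqref{eq:hide} changes only the constants, and for small $c_0$ the total variation error is at most $0.1$.
\end{proof}

\begin{corollary}[\textbf{Optimal rate}]
Suppose that~\eqref{eq:regime} holds and $\delta\Delta\le G^2$. On every network satisfying Assumption~\ref{as:graph}, the smallest worst-case value of $\E\|\nabla J(\w_c)\|^2$ attainable by an $\epsilon$-private protocol under Assumptions~\ref{as:loss}--\ref{as:data} is, up to absolute constants,
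\begin{equation}
\left(\frac{G\,\delta\,\Delta\,M}{K\min\{\epsilon,\epsilon^2\}}\right)^{2/3}.
\end{equation}
\end{corollary}
\begin{proof}
Here $G^2(\kappa\rho)^{2/3}=(G\delta\Delta\rho)^{2/3}$, and this dominates $G^2\rho$ because $\rho\le\kappa^2$. Combine Corollary~\ref{cor:upper} with Theorem~\ref{th:lower}.
\end{proof}

If $\delta\Delta>G^2$, the two bounds still agree in $K$, $M$ and $\epsilon$, but they differ by a factor of order $(\delta\Delta/G^2)^{2/3}$.

\section{Conclusion}
When all messages are observed and the whole data of each agent is protected, the optimal squared gradient norm for smooth nonconvex losses scales as $(M/(K\min\{\epsilon,\epsilon^2\}))^{2/3}$ in the regime~\eqref{eq:regime}. Diffusion with privatized gradient increments attains this rate at a privacy cost independent of the horizon. Neither further interaction nor noise that cancels at the centroid can improve its order. We have not determined the rate outside~\eqref{eq:regime}, the sharp dependence on $\Delta$ when $\delta\Delta>G^2$, or the least number of communication rounds needed.

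\end{document}
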